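# Almost Global Leader-Follower Attitude Synchronization on $SO(3)$ under Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memoryless leader-follower attitude controller of Li, Feng and Tayebi when each rigid body receives the attitudes of its neighbors with a delay. The delays are unknown and may depend on the link, the direction and time. They are assumed bounded, twice continuously differentiable and order preserving, and each link is either delayed in both directions or instantaneous. Under an explicit damping inequality that does not involve the inertias, synchronization to a constant desired attitude is almost globally asymptotically stable. This means that its basin in the space of initial histories is open, dense and of full Gaussian measure. The result holds on trees with the original gain matrices. More generally, it holds whenever the potential is a Morse function with one local minimum, which can be arranged on every connected undirected graph. On trees whose gain matrices share an eigenvector for their smallest eigenvalue, no weaker inequality works for all inertias, apart from the boundary case.

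## I. Introduction

A formation of spacecraft or aerial vehicles often has to adopt an orientation that only one of its members knows. The others must obtain it from their neighbors, over links that take time to deliver a message. Continuous time-invariant feedback cannot stabilize an attitude globally [1], so the natural goal for such feedback is almost global asymptotic stability.

Li, Feng and Tayebi [2] reached this goal on undirected trees with a proportional-plus-damping torque. They later treated time-varying references by means of observers [3]. Hybrid and velocity-free designs are given in [4], [5]. These results concern instantaneous links, and [2] names delays, together with time-varying references and more general graphs, as open directions. On graphs with cycles, couplings of this type can have undesired stable equilibria [6].

For delayed links, the closest work is that of Abdessameud, Tayebi and Polushin [7], [8], who obtain convergence for unit-quaternion schemes by Lyapunov–Krasovskii arguments. Dominating a delay by local damping is also standard in teleoperation [9], and robustness of multistable systems to delay is studied in [10].

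On $SO(3)$, energy arguments show that every solution approaches *some* equilibrium. They do not show that the undesired equilibria attract few solutions. Without delays, one pulls the local stable manifolds back by the flow, which is a diffeomorphism. With delays, the state space is infinite dimensional and the solution map is in general neither injective nor open [11, Ch. 3]. Instability of an equilibrium then does not by itself prevent it from attracting an open set.

We overcome this difficulty without modifying the torque of [2].

1. Theorem 1 proves almost global asymptotic stability for time-varying delays satisfying Assumption 1, for graphs and gains satisfying Assumption 2, and under the damping inequality (5). The main theorem of [2] is the case of a tree with zero delays.
2. Theorem 2 shows that (5) is tight among inertia-independent conditions, on connected bipartite graphs with aligned gain matrices.
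3. Corollary 1 adds feedforward terms to track a time-varying desired attitude, provided its angular velocity is known to all bodies.

To our knowledge, almost global stability of this controller under delays has not been established before. The main step is Lemma 6, which propagates an analytic identity forward in time. Its proof borrows the averaged potential of vibrational control [12], the successive enlargement of inputs by fast oscillation [13], and the observation space of a gradient control system [14].

Sections II and III give the background and the problem. Section IV contains the results and their proofs. Section V computes the delay margin of the network simulated in [2], and Section VI concludes.

## II. Preliminaries

### A. Notation

For $x\in\mathbb R^3$, the matrix $x^\times$ is defined by $x^\times y=x\times y$. For $A\in\mathbb R^{3\times3}$, set
$$\psi(A)^\times=\tfrac12(A-A^\top),\qquad \mathbf E(A)=\tfrac12(\operatorname{tr}(A)I_3-A^\top).$$
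Euclidean norms are written $|\cdot|$. The symbol $H^2$ denotes the Sobolev space with two derivatives in $L^2$.

For a smooth function $f$ on $SO(3)$, define $L_xf$ and $\nabla f\in\mathbb R^3$ by
$$L_xf(R)=\tfrac{d}{d\lambda}f(Re^{\lambda x^\times})\big|_{\lambda=0}=x^\top\nabla f(R).$$
Then $L_xL_y-L_yL_x=L_{x\times y}$, and for any $A,X\in\mathbb R^{3\times3}$,
$$\nabla\big(\tfrac12\operatorname{tr}(AX^\top R)\big)=-\psi(AX^\top R).\tag{1}$$
A function is *Morse* if its Hessian is nonsingular at every critical point.

### B. Graph Theory

The followers $\mathcal V=\{1,\dots,N\}$ form an undirected graph $\mathcal G$ with neighbor sets $\mathcal N(i)$. The augmented graph $\mathcal G_0$ has one more vertex, the leader $0$, which is joined to the informed followers. We assume throughout that $\mathcal G_0$ is connected. A graph is *bipartite* if its vertices can be given signs so that adjacent vertices have opposite signs. Every tree is bipartite.

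### C. Analytic Maps and Negligible Sets

"Analytic" means real analytic, with values in a Banach space. We use two standard facts.

**(F1)** An analytic map on a connected open set vanishes identically if it vanishes on a nonempty open subset.

**(F2)** Consider a delay equation on a compact time interval, with prescribed delays. Suppose its right-hand side is polynomial in the present and delayed states and affine in an $L^\infty$ input, with bounded measurable coefficients. On a small ball about the data of a given solution, the solution depends analytically on the data, in the uniform norm. Within this ball, convergence of the initial values and weak-\* convergence of a sequence of inputs imply uniform convergence of the solutions.

The first assertion of (F2) is the analytic implicit function theorem applied to the Volterra integral equation. The second follows from the Arzelà–Ascoli theorem and uniqueness.

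For $h>0$, let
$$\mathcal X=SO(3)^N\times C([-h,0];\mathbb R^{3N}).$$
A Borel subset of $\mathcal X$ is *negligible* if it is null for the product of Haar measure with every Gaussian measure of full support. One such Gaussian measure is the law of Brownian motion with a standard normal starting value. A set that depends only on $(R,\omega(0))$ is negligible exactly when it is Lebesgue null in those variables.

**Lemma 1.** *Let $G$ be analytic on an open subset of $\mathcal X$. If its zero set $Z$ has empty interior, then $Z$ is negligible.*

*Proof.* By using charts of $SO(3)^N$, it suffices to treat a Gaussian measure $\gamma$ of full support on a separable Banach space. Its Cameron–Martin space contains a countable set $D$ that is dense in the whole space [15].

For $v\in D$, let $Z_v$ consist of the points of $Z$ at which some derivative $\partial_v^mG$ is nonzero. At each point of $Z$, some term of the Taylor series is nonzero, so $Z=\bigcup_{v\in D}Z_v$. Every line parallel to $v$ meets $Z_v$ in a countable set. Fubini's theorem gives $\gamma(Z_v+\lambda v)=0$ for almost every $\lambda$, and the Cameron–Martin theorem gives $\gamma(Z_v)=0$. $\square$

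## III. Problem Formulation

The followers obey
$$\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i,\qquad i\in\mathcal V,\tag{2}$$
with arbitrary inertias $J_i=J_i^\top>0$. The constant desired attitude $R_0$ is known only to the informed followers. At time $t$, body $i$ knows its own state and, for each $j\in\mathcal N(i)$, the attitude that $j$ sent at time
$$s_{ij}(t)=t-h_{ij}(t).$$

**Assumption 1.** Every edge of $\mathcal G$ is of one of two kinds.

- *Instantaneous:* $h_{ij}\equiv h_{ji}\equiv0$. We then set $\bar h_{ij}=\bar h_{ji}=0$.
- *Delayed:* in each of the two directions, $h_{ij}$ is $C^2$ on $[0,\infty)$, with $0<h_{ij}(t)\le\bar h_{ij}$ and $\dot h_{ij}(t)<1$.

The last inequality ensures that messages arrive in the order in which they were sent. The two directions of an edge may have different delays.

Fix $h>0$ with $h\ge\max\bar h_{ij}$. The state at time $t$ is $(R(t),\omega(t+\cdot))\in\mathcal X$. Past attitudes are recovered from it through the kinematics. The desired equilibrium is $R_1=\dots=R_N=R_0$, $\omega\equiv0$.

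We call this equilibrium *almost globally asymptotically stable* if it is uniformly Lyapunov stable and its basin in $\mathcal X$ is open and dense, with negligible complement. Our aim is to establish this property for a torque that does not use the values of the delays.

## IV. Main Result

### A. Control Law

We apply the torque of [2] to the received attitudes, with the scalar proportional gains absorbed in the matrices:
$$\tau_i=-\psi(A_{i0}R_0^\top R_i)-\sum_{j\in\mathcal N(i)}\psi\big(A_{ij}R_j(s_{ij}(t))^\top R_i(t)\big)-k_i\omega_i.\tag{3}$$
Here $k_i>0$, the matrix $A_{ij}=A_{ji}$ is symmetric positive definite on each edge of $\mathcal G_0$, and $A_{i0}=0$ for uninformed followers. Define the potential
$$U(R)=\tfrac12\sum_{\{i,j\}\text{ edge of }\mathcal G_0}\operatorname{tr}\big(A_{ij}(I_3-R_j^\top R_i)\big).$$
The closed loop consists of $\dot R_i=R_i\omega_i^\times$ and
$$\begin{aligned}J_i\dot\omega_i&=-\omega_i\times J_i\omega_i-\nabla_iU(R)-k_i\omega_i+e_i,\\ e_i(t)&=\sum_{j\in\mathcal N(i)}\psi\big(A_{ij}[R_j(t)-R_j(s_{ij}(t))]^\top R_i(t)\big).\end{aligned}\tag{4}$$
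The coupling torques are bounded, so solutions exist for all future time. By (F2), the solution maps $\Phi_{t,\sigma}:\mathcal X\to\mathcal X$ from time $\sigma$ to time $t$ are analytic. The equilibria are the states $(P,0)$ with $\nabla U(P)=0$.

**Assumption 2.** $U$ is a Morse function on $SO(3)^N$ whose only local minimum is $(R_0,\dots,R_0)$.

Let $\ell_{ij}=\lambda_{\max}(\mathbf E(A_{ij}))$ on the edges of $\mathcal G$, and let $\ell_{ij}=\bar h_{ij}=0$ for all other pairs of followers. Define the $N\times N$ matrices
$$K=\operatorname{diag}(k_1,\dots,k_N),\qquad W_{ij}=\tfrac12\ell_{ij}(\bar h_{ij}+\bar h_{ji}).$$
The damping condition is
$$K-W\ \text{ is positive definite.}\tag{5}$$
It holds if $k_i>\sum_jW_{ij}$ for every $i$, which each body can check locally. Delay bounds of any size can thus be accommodated by enough damping.

### B. Auxiliary Lemmas

**Lemma 2.** *Assumption 2 holds if $\mathcal G_0$ is a tree and the gain matrix of each edge has three distinct eigenvalues. On any connected $\mathcal G_0$, it holds if such gains are placed on a spanning tree and the remaining gains are sufficiently small.*

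*Proof.* On a tree, the relative attitudes along the edges are independent coordinates. In these coordinates $U$ is a sum of functions $\frac12\operatorname{tr}(A(I_3-Q))$. The critical points of such a function are $I_3$, a nondegenerate minimum, and the half-turns about the eigenvectors of $A$ (see [2]).

At the half-turn associated with the eigenvalue $a_1$, the Hessian has eigenvalues $-\frac12(a_2+a_3)$, $\frac12(a_1-a_3)$ and $\frac12(a_1-a_2)$. None is zero and one is negative. This proves the first claim.

A $C^2$-small perturbation of a Morse function on a compact manifold is Morse and has the same number of local minima. Since $(R_0,\dots,R_0)$ always minimizes $U$, the second claim follows. $\square$

The next lemma is an energy argument of the kind used in [7]–[9].

**Lemma 3.** *Let Assumptions 1 and 2 and condition (5) hold.*

1. *There is a continuous functional $V$ on $\mathcal X$ that is nonincreasing along solutions. It satisfies $V\ge U+\frac12\sum_i\omega_i^\top J_i\omega_i$, and $V=U$ when the velocity history is zero.*
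2. *Every solution converges to an equilibrium $(P,0)$. In the coordinates $R_i=P_ie^{\xi_i^\times}$, one has $\|\xi\|_{H^2(T,\infty)}\to0$ as $T\to\infty$.*

*Proof.* We have $\|x^\times A^{1/2}\|_F^2=2x^\top\mathbf E(A)x$. The Cauchy–Schwarz inequality therefore gives, for any rotations $Q,R$,
$$\big|x^\top\psi(A_{ij}(Qy^\times)^\top R)\big|=\tfrac12\big|\operatorname{tr}(A_{ij}(Qy^\times)^\top Rx^\times)\big|\le\ell_{ij}|x||y|.\tag{6}$$
Writing $R_j(t)-R_j(s_{ij}(t))$ as the integral of $R_j\omega_j^\times$ yields
$$|e_i(t)|\le\sum_j\ell_{ij}\int_{t-\bar h_{ij}}^t|\omega_j(\theta)|\,d\theta.\tag{7}$$

The matrix $K-W$ is positive definite with nonpositive off-diagonal entries. Hence $v=(K-W)^{-1}\mathbf 1$ has positive entries. Set
$$V=U+\frac12\sum_i\omega_i^\top J_i\omega_i+\sum_{i,j}\frac{\ell_{ij}v_i}{2v_j}\int_{t-\bar h_{ij}}^t(\theta-t+\bar h_{ij})|\omega_j(\theta)|^2d\theta .$$
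Use (7) together with
$$|\omega_i(t)||\omega_j(\theta)|\le\frac{v_j}{2v_i}|\omega_i(t)|^2+\frac{v_i}{2v_j}|\omega_j(\theta)|^2.$$
The integral terms cancel, leaving
$$\dot V\le-\sum_i\Big(k_i-\sum_jW_{ij}\frac{v_j}{v_i}\Big)|\omega_i|^2=-\sum_i\frac{|\omega_i|^2}{v_i}.$$
This proves item 1. It also shows that $\omega\in L^2\cap L^\infty$. Then $\dot\omega$ is bounded, so $\omega\to0$.

Let $g=\nabla U(R)$ and $J=\operatorname{diag}(J_i)$. By (4) and (7), $J\dot\omega=-g+q$ with $q\in L^2$. Moreover $|\dot g|\le C|\omega|$ for a constant $C$. Hence
$$\tfrac{d}{dt}(g^\top J\omega)\le-\tfrac12|g|^2+\tfrac12|q|^2+C\|J\||\omega|^2.$$
Thus $g\in L^2$, and $g\to0$ by uniform continuity.

There are finitely many critical points, so $R$ converges to one of them, say $P$. Nondegeneracy gives $|\xi|=O(|g|)$ near $P$. Since $g,\omega,\dot\omega\in L^2$ and $\omega$ is bounded, item 2 follows. $\square$

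We next confine the solutions that approach an undesired equilibrium to the zero set of an analytic map.

**Lemma 4.** *Under the hypotheses of Lemma 3, let $(P,0)$ be an undesired equilibrium. It has a connected open neighborhood $\mathcal U$ with the following property. For each $T\ge0$ there is an analytic map $\Gamma_T$, defined on an open set containing $\Phi_{T+2h,T}(\mathcal U)$, such that $F_T=\Gamma_T\circ\Phi_{T+2h,T}$ satisfies:*

1. *$F_T$ is not identically zero on $\mathcal U$.*
2. *If a solution converges to $(P,0)$, then for all large $T$ its state at time $T$ lies in $\mathcal U$ and is a zero of $F_T$.*

*Proof.* The coordinates $R_i=P_ie^{\xi_i^\times}$ identify states near $(P,0)$ with small $\varphi\in C^1([-h,0];\mathbb R^{3N})$. In these coordinates (4) reads $\mathcal L\xi=\mathcal R(\xi)$, where
$$(\mathcal L\xi)_i=J_i\ddot\xi_i+k_i\dot\xi_i+(\Lambda\xi)_i-\sum_jB_{ij}\big(\xi_j(t)-\xi_j(s_{ij}(t))\big).$$
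The Hessian $\Lambda$ of $U$ at $P$ is invertible and has a negative eigenvalue. By (6), $\|B_{ij}\|\le\ell_{ij}$. The remainder $\mathcal R$ is a fixed analytic function of $\xi(t)$, $\dot\xi(t)$ and the delayed values of $\xi$, with no constant or linear terms.

*Linear estimates.* Let $S\ge0$. Unmarked norms and inner products are those of $L^2(S,\infty)$, and all constants are independent of $S$. Suppose that $\xi$ is $C^1$, is constant on $[S-h,S]$, and belongs to $H^2(S,\infty)$. Young's convolution inequality gives $\|\xi_j-\xi_j\circ s_{ij}\|\le\bar h_{ij}\|\dot\xi_j\|$. With $c=\lambda_{\min}(K-W)>0$, it follows that
$$\langle\dot\xi,\mathcal L\xi\rangle\ge c\|\dot\xi\|^2-\tfrac12\xi(S)^\top\Lambda\xi(S).\tag{8}$$

Let $H_0^2$ consist of those $\zeta\in H^2(S,\infty)$ with $\zeta(S)=\dot\zeta(S)=0$, extended by zero to the left. For such $\zeta$, (8) gives $\|\dot\zeta\|\le c^{-1}\|\mathcal L\zeta\|$. Consequently $q=J\ddot\zeta+\Lambda\zeta$ satisfies $\|q\|\le C\|\mathcal L\zeta\|$. Integration by parts gives
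$$\|\Lambda\zeta\|^2=\langle q,\Lambda\zeta\rangle+\langle J\dot\zeta,\Lambda\dot\zeta\rangle.$$
This bounds $\|\zeta\|$, and then $\|\ddot\zeta\|$. Therefore $\|\zeta\|_{H^2}\le C'\|\mathcal L\zeta\|$. So $\mathcal L:H_0^2\to L^2$ has closed range and a uniformly bounded inverse on that range. Let $\Pi$ be the orthogonal projection onto the range.

*Lyapunov–Schmidt reduction.* Take $S=T+2h$. Place a history $\varphi$ on $[S-h,S]$ and continue it by $\chi(t-S)\big(\varphi(0)+(t-S)\dot\varphi(0)\big)$. Here $\chi$ is a fixed smooth function of compact support, equal to $1$ near $0$. Call the resulting function $E\varphi$.

We have $|\xi_j(s_{ij}(t))|\le|\xi_j(t)|+\int_{t-h}^t|\dot\xi_j|$. Hence every argument of $\mathcal R(E\varphi+\zeta)$ is bounded in $L^2\cap L^\infty$ by a constant times $\|\varphi\|_{C^1}+\|\zeta\|_{H^2}$. It follows that $\mathcal R(E\varphi+\zeta)\in L^2$ is holomorphic and quadratically small on a complex ball, uniformly in $S$.

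By the contraction principle, for $\|\varphi\|_{C^1}<\rho$ the equation
$$\zeta=\mathcal L^{-1}\Pi\big(\mathcal R(E\varphi+\zeta)-\mathcal LE\varphi\big)$$
has a unique solution $\zeta(\varphi)$ in a small ball of $H_0^2$. This solution is analytic in $\varphi$, and neither radius depends on $S$. Define
$$\Gamma_T(\varphi)=(I-\Pi)\big(\mathcal R(E\varphi+\zeta(\varphi))-\mathcal LE\varphi\big).$$
By Gronwall's inequality, there is a ball $\mathcal U$, independent of $T$, that $\Phi_{T+2h,T}$ maps into $\{\|\varphi\|_{C^1}<\rho\}$.

*Item 2.* Consider a solution converging to $(P,0)$, and let $\varphi$ be its state at time $S$. By Lemma 3, $\xi-E\varphi$ lies in the uniqueness ball for large $T$. It then equals $\zeta(\varphi)$, and the equation $\mathcal L\xi=\mathcal R(\xi)$ gives $\Gamma_T(\varphi)=0$.

*Item 1.* We have $D\Gamma_T(0)\varphi=-(I-\Pi)\mathcal LE\varphi$. This vanishes only if the solution of $\mathcal L\xi=0$ with history $\varphi$ lies in $H^2(S,\infty)$. Choose $x$ with $x^\top\Lambda x<0$, and start the linear equation at time $T$ from the constant history $x$. By (8), applied at time $T$, this solution is not in $H^2(T,\infty)$. It is then not in $H^2(S,\infty)$ either. Thus $DF_T(0)x\ne0$. $\square$

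It remains to pull these zero sets back to time $0$. The obstacle is that one transmitted attitude acts on several neighbors. The next lemma will let us separate their responses.

Let $A_i,M_i$, $i=1,\dots,n$, be symmetric positive definite matrices. Consider families $f=(f_1,\dots,f_n)$ of functions on $SO(3)$, and define
$$f_i^X(R)=\tfrac12\operatorname{tr}(A_iX^\top R),\qquad [f,g]_i=\nabla f_i^\top M_i^{-1}\nabla g_i.\tag{9}$$
Let $\mathcal F$ be the smallest vector space that contains $f^X$ for all $X\in\mathbb R^{3\times3}$ and is closed under this symmetric bracket.

**Lemma 5.** *For almost every $(R_1,\dots,R_n)\in SO(3)^n$, the map $f\mapsto(\nabla f_i(R_i))_i$ takes $\mathcal F$ onto $\mathbb R^{3n}$.*

*Proof.* Identify $f$ with the function $\sum_if_i(R_i)$. Its derivative along the decoupled gradient flow
$$\dot R_i=R_i\big(M_i^{-1}\nabla f_i^X(R_i)\big)^\times\tag{10}$$
is $[f,f^X]$.

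Suppose a tangent vector $\delta R$ is annihilated by $df$ for every $f\in\mathcal F$. Transport it by the linearization of (10). For each $Y$, the analytic function $t\mapsto df^Y(\delta R(t))$ vanishes at $0$ with all its derivatives. Hence, for every $X$,
$$\sum_i\delta R_i(t)A_i=0\qquad\text{for all }t.\tag{11}$$

Let $\det X>0$, and write $XA_l=OS$ with $O\in SO(3)$ and $S=S^\top>0$. For a unit vector $u$,
$$f_l^X(Oe^{\theta u^\times})=\tfrac12\operatorname{tr}S-(1-\cos\theta)\,u^\top\mathbf E(S)u.$$
Thus $O$ is a nondegenerate maximum. Every other critical point has $\theta=\pi$, and there the Hessian has a positive eigenvalue. Analytic gradient flows on compact manifolds converge [16]. By the center-stable manifold theorem [17, Thm. III.7], the $l$-th component of (10) therefore converges to $O$ from almost every initial value. For such initial values, $\delta R_l(t)\to0$.

Now fix $i$ and take $X=R_iS_0A_i^{-1}$ with $S_0=\operatorname{diag}(1,-2,-2)$. Then $\det X>0$, and $R_i$ is a critical point of $f_i^X$ with Hessian $\operatorname{diag}(2,\frac12,\frac12)$. So $\delta R_i(t)$ is unbounded unless $\delta R_i(0)=0$.

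By Fubini's theorem, almost every $(R_1,\dots,R_n)$ is such that, for every $i$ and this choice of $X$, all components $l\ne i$ converge to their maxima. At such a point, (11) forces $\delta R=0$. $\square$

The following lemma is the central step. It needs neither (5) nor Assumption 2.

**Lemma 6.** *Let Assumption 1 hold, let $T\ge0$, and let $G$ be analytic on an open subset of $\mathcal X$. Suppose $G\circ\Phi_{T+2h,0}$ is defined and vanishes on a nonempty open set $\mathcal W$. Then, for some $\varphi\in\mathcal W$, the map $G\circ\Phi_{T+2h,T}$ vanishes on a neighborhood of $\Phi_{T,0}(\varphi)$.*

*Proof.* Let $\mathcal N_d(j)$ be the set of neighbors joined to $j$ by delayed edges. For $i\in\mathcal N_d(j)$, a message sent at time $s>s_{ij}(0)$ arrives at time $r_{ij}(s)=s_{ij}^{-1}(s)$.

Let $\mathcal F^j$ be the space of families $(f_i(t,R))_{i\in\mathcal N_d(j)}$ generated by (9) with
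$$A_i=A_{ij},\qquad M_i(t)=\dot s_{ij}(t)^2J_i.$$
Its members are polynomial in $R$, with coefficients that are $C^1$ in $t$. By polarization, $\mathcal F^j$ is the union of the finite-dimensional spaces
$$\mathcal F_0^j=\{f^X:X\in\mathbb R^{3\times3}\},\qquad\mathcal F^j_{m+1}=\mathcal F^j_m+\operatorname{span}\{[f,f]:f\in\mathcal F_m^j\}.$$
Fix an inner product on $\mathcal F^j$.

**Step 1: choice of a reference solution.** Fix $j$ and $s$, and put $t_i=r_{ij}(s)$ for those $i$ for which it is defined. Along a solution, consider the evaluation map
$$\mathcal F^j\ni f\longmapsto\big(\nabla f_i(t_i,R_i(t_i))\big)_i.\tag{12}$$
By Lemma 5, some minor of full size is a nonzero analytic function of the attitudes $R_i(t_i)$.

Put $t_i=0$ for the remaining followers. For $0\le\lambda\le1$, map $Q\in SO(3)^N$ to $(R_i(\lambda t_i))_{i\in\mathcal V}$, where the solution starts from $(Q,0)$. This is a homotopy beginning at the identity. The map at $\lambda=1$ has degree one, so it is onto.

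The minor is therefore a nonzero analytic function of the initial state on the connected space $\mathcal X$. By (F1) and Lemma 1, (12) is onto outside a negligible set of initial states. Surjectivity of (12) is a Borel condition on $s$ and the initial state, and $\mathcal W$ has positive measure. By Fubini's theorem we can choose $\varphi\in\mathcal W$ such that (12) is onto for all $j$ and almost every $s$. Denote the corresponding solution by $(R^*,\omega^*)$.

**Step 2: matrix-valued messages.** For $0\le\sigma\le T$, a *generalized state* at time $\sigma$ is a triple $y=(R(\sigma),\omega(\sigma),X)$, with $X_j\in L^\infty((\sigma-h,\sigma);\mathbb R^{3\times3})$. It determines a solution for $t\ge\sigma$ if we replace $R_j(s_{ij}(t))$ in (3) by $X_j(s_{ij}(t))$ whenever $s_{ij}(t)<\sigma$.

Let $G_\sigma(y)$ be the value of $G$ at the state reached at time $T+2h$. We call this the *terminal value*. By (F2), it is analytic and sequentially weak-\* continuous on a ball about the generalized state $y_\sigma^*$ of the reference solution. Consider two statements.

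- $(a_\sigma)$: For every smooth $\xi$, $G_\sigma$ vanishes at the generalized state of the motion $R_i^\lambda(t)=R_i^*(t)e^{\lambda\xi_i(t)^\times}$ for all sufficiently small $\lambda$.
- $(b_\sigma)$: $G_\sigma$ vanishes on a neighborhood of $y_\sigma^*$.

The hypothesis gives $(a_0)$, and $(b_T)$ implies the lemma. We first show that $(a_\sigma)$ implies $(b_\sigma)$.

Let $\varepsilon$ be small, and suppose $\sup|\xi_i|\le\varepsilon$ and $|\dot\xi_i(\sigma)|\le\varepsilon$. Then the generalized state of $R^\lambda$ stays in the ball for $|\lambda|\le1$. By analyticity in $\lambda$, $G_\sigma$ vanishes at $\lambda=1$.

A measurable $\xi$ with the same uniform bound is an almost everywhere limit of such smooth functions. Their values $\xi(\sigma)$ and $\dot\xi(\sigma)$ can be prescribed arbitrarily near zero. Hence $G_\sigma(y)=0$ whenever $(R(\sigma),\omega(\sigma))$ is near its reference value and
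$$X_j(s)\in R_j^*(s)\,\mathcal C\ \text{ a.e.},\qquad \mathcal C=\{e^{x^\times}:|x|\le\varepsilon\}.$$

An affine function that vanishes on $\mathcal C$ vanishes on $SO(3)$, whose affine hull is $\mathbb R^{3\times3}$. So $\mathcal C$ contains the vertices of a nine-dimensional simplex. Every measurable function with values in this simplex is a weak-\* limit of functions that switch rapidly among its vertices. We may therefore replace $\mathcal C$ by the simplex. Then $G_\sigma$ vanishes on an open subset of the ball, and (F1) gives $(b_\sigma)$.

**Step 3: oscillating messages.** Assume $(b_\sigma)$. Given finite-dimensional spaces $\mathcal E^j\subset\mathcal F^j$, introduce inputs $v^j\in L^\infty((\sigma-h,\sigma);\mathcal E^j)$, extended by zero. For $t>\sigma$, the input $v^j$ exerts on each $i\in\mathcal N_d(j)$ the additional torque
$$\nabla\big(v^j(s_{ij}(t))\big)_i(t,R_i(t)).$$
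Call the collection $(\mathcal E^j)_j$ *invisible* if the terminal value vanishes for all $(y,v)$ near $(y_\sigma^*,0)$.

By (1), an input with values in $\mathcal F_0^j$ amounts to a change of $X_j$. So $(\mathcal F_0^j)_j$ is invisible. We claim that invisibility persists when one space $\mathcal E^j$ is enlarged by $[f,f]$, where $f\in\mathcal E^j$.

Let $a$ be a smooth scalar function with compact support in $(\sigma-h,\sigma)$ that vanishes at the points $s_{ij}(\sigma)$. Replace $v^j$ by $v^j+a'f$. For $i\in\mathcal N_d(j)$, put
$$\alpha_i(t)=a(s_{ij}(t)),\qquad g_i=f_i/\dot s_{ij},\qquad w_i=J_i^{-1}\nabla g_i.$$
The new torque is $\dot\alpha_i\nabla g_i$. It is removed by the substitution $p_i=J_i\omega_i-\alpha_i\nabla g_i$. Dropping the index $i$, we obtain
$$\begin{aligned}\dot R&=R(J^{-1}p+\alpha w)^\times,\\ \dot p&=p\times J^{-1}p-kJ^{-1}p+\tau^\circ+\alpha q+\alpha^2(\nabla g\times w-L_w\nabla g).\end{aligned}\tag{13}$$
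Here $\tau^\circ$ collects the coupling torques and the torques due to $v$, none of which depends on velocity, and
$$q=p\times w+\nabla g\times J^{-1}p-kw-\partial_t\nabla g-L_{J^{-1}p}\nabla g.$$
The commutation rule for $L_x$ gives $\frac12\nabla(\nabla g^\top J^{-1}\nabla g)=L_w\nabla g+w\times\nabla g$. So the last term in (13) equals
$$-\tfrac12\,a(s_{ij}(t))^2\,\nabla[f,f]_i.$$
Note that $p_i=J_i\omega_i$ at $t=\sigma$ and for all $t\ge T+h$.

Now replace $a^2$ in this term by an independent input $b$. The resulting system is affine in $(X,v,a,b)$ and makes sense for all $a,b\in L^\infty(\sigma-h,\sigma)$. Fact (F2) applies to its terminal value $\widehat G(y,v,a,b)$ on a ball about $(y_\sigma^*,0,0,0)$.

Take $(y,v)$ near $(y_\sigma^*,0)$, and take a smooth $a$ as above with small uniform norm. For small $\lambda$, the input $v^j+\lambda a'f$ is small, so
$$\widehat G(y,v,\lambda a,\lambda^2a^2)=0.$$
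By analyticity this also holds at $\lambda=1$, however large $a'$ is.

Choose $a_n(s)=\sqrt2\,\beta(s)\sin(ns)$, where $\beta$ is uniformly small and satisfies the same conditions as $a$. Then $a_n\to0$ and $a_n^2\to\beta^2$ weak-\*, so $\widehat G(y,v,0,\beta^2)=0$. Bounded almost everywhere approximation gives $\widehat G(y,v,0,b)=0$ for all small measurable $b\ge0$. These $b$ include an open subset of $L^\infty$, so (F1) removes the sign restriction.

The system with $a=0$ is the original one with input $v^j-\frac12b[f,f]$. This proves the claim. Applying it finitely many times shows that $(\mathcal F_m^j)_j$ is invisible for every $m$.

**Step 4: arbitrary torques.** For each direction of each delayed edge, take $u_{ij}\in L^\infty((s_{ij}(\sigma),\sigma);\mathbb R^3)$. Apply the additional torque $u_{ij}(s_{ij}(t))$ to body $i$ for $\sigma<t<r_{ij}(\sigma)$. Fact (F2) applies to the terminal value $\widetilde G(y,u)$ on a ball $\mathcal B$ about $(y_\sigma^*,0)$. We show that $\widetilde G=0$ on $\mathcal B$.

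Restrict (12) to $\mathcal F_m^j$ and to the receivers $i$ with $s>s_{ij}(\sigma)$. Let $\Omega_m^j$ be the set of $s$ at which this map, evaluated along $R^*$, has a right inverse of norm at most $m$. By Step 1, these measurable sets increase to a set of full measure.

Suppose each $u_{ij}$ vanishes outside $\Omega_m^j$. If $(y,u)$ is close enough to $(y_\sigma^*,0)$, its solution is uniformly close to the reference. The evaluation map along this solution is then onto on $\Omega_m^j$, with pseudoinverse of norm at most $2m$.

Apply the pseudoinverse to $(u_{ij}(s))_i$ for $s\in\Omega_m^j$, and take zero elsewhere. This defines a small measurable input $v^j$, with values in $\mathcal F_m^j$, that produces the same torques along that solution. By uniqueness it produces the same solution. Step 3 gives $\widetilde G(y,u)=0$.

By (F1), $\widetilde G$ vanishes at every point of $\mathcal B$ for which each $u_{ij}$ vanishes outside $\Omega_m^j$. The ball does not depend on $m$. Letting $m\to\infty$ and using weak-\* continuity gives $\widetilde G=0$ on $\mathcal B$.

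**Step 5: advancing in time.** Let $\delta>0$ be the minimum of $h$ and of all delays of delayed edges over $[0,T+h]$. Let $\mathcal V_d$ be the set of bodies incident to a delayed edge. Each of them has a delayed incoming link, and $r_{ij}(\sigma)\ge\sigma+\delta$. By Step 4, the terminal value remains zero under all small additional torques on these bodies during $[\sigma,\sigma+\delta]$.

Let $\sigma<\sigma'\le\min(\sigma+\delta,T)$, and consider a motion $R^\lambda$ as in $(a_{\sigma'})$. Let the bodies in $\mathcal V_d$ follow $R^\lambda$ on $[\sigma-h,\sigma']$. The other bodies have only instantaneous edges, so their closed-loop equations form an ordinary differential equation driven by these motions. Solve it backward on $[\sigma,\sigma']$, starting from the attitudes and velocities of $R^\lambda$ at time $\sigma'$. Before time $\sigma$, give these other bodies their reference histories.

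The motion so obtained starts from a generalized state within $O(\lambda)$ of $y_\sigma^*$. It requires additional torques of size $O(\lambda)$, acting only on $\mathcal V_d$ during $[\sigma,\sigma']$. Its terminal value is therefore zero for small $\lambda$.

At time $\sigma'$, its generalized state agrees with that of $R^\lambda$, except for the past attitudes of bodies outside $\mathcal V_d$. The torque (3) never uses those. Thus $(b_\sigma)$ implies $(a_{\sigma'})$. Together with Step 2, this gives $(b_T)$ after finitely many repetitions. $\square$

### C. Almost Global Stability

**Theorem 1.** *Consider the bodies (2), with arbitrary inertias, under the torque (3). Suppose that Assumptions 1 and 2 and condition (5) hold.*

1. *Every solution converges to one of the finitely many equilibria $(P,0)$ with $\nabla U(P)=0$.*
2. *The undesired equilibria are unstable. The initial states attracted to them form a closed, nowhere dense, negligible subset of $\mathcal X$.*
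3. *The desired equilibrium is almost globally asymptotically stable. From every initial state outside that subset, $R_i(t)\to R_0$ and $\omega_i(t)\to0$ for all $i\in\mathcal V$.*

*Proof.* Item 1 is contained in Lemma 3.

The functional $V$ is continuous, does not depend explicitly on time, and vanishes at the desired equilibrium. It is nonincreasing and dominates $U+\frac12\omega^\top J\omega$. Hence the desired equilibrium is uniformly stable.

Let $U_*>0$ be the least value of $U$ at an undesired critical point. By item 1, a solution converges to the desired equilibrium exactly when $V<U_*$ at some time. So the basin is open.

Every undesired critical point $P$ has configurations $Q$ arbitrarily close to it with $U(Q)<U(P)$. The solution from $(Q,0)$ converges to a different equilibrium. Since the equilibria are isolated, $(P,0)$ is unstable.

Fix such a $P$, and take $\mathcal U$, $\Gamma_T$ and $F_T$ from Lemma 4. Every initial state attracted to $(P,0)$ belongs, for some integer $T\ge0$, to
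$$Z_T=\{\varphi\in\Phi_{T,0}^{-1}(\mathcal U):F_T(\Phi_{T,0}(\varphi))=0\}.$$
Suppose $Z_T$ contained a nonempty open set. Lemma 6, with $G=\Gamma_T$, would make $F_T$ vanish on a nonempty open subset of $\mathcal U$. By (F1), this contradicts item 1 of Lemma 4. Hence $Z_T$ has empty interior, and it is negligible by Lemma 1.

Taking the union over $T$ and $P$ shows that the complement of the basin is negligible. It is closed, and it is nowhere dense because nonempty open sets have positive measure. This proves items 2 and 3. $\square$

**Remark 1.** Without delays, $W=0$ and (5) holds automatically. The basin then depends only on $(R(0),\omega(0))$, so its complement is Lebesgue null. With Lemma 2, this recovers [2, Thm. 1].

**Remark 2.** With delays, "almost global" refers to the full state space $\mathcal X$. A prescribed finite-dimensional family of histories, such as bodies initially at rest, is itself negligible. Theorem 1 makes no claim about Lebesgue measure within such a family.

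### D. Tightness of the Damping Condition

**Theorem 2.** *Let $\mathcal G$ be connected and bipartite, for example a tree. Suppose a unit vector $u$ is an eigenvector of every $A_{i0}$, and an eigenvector for the smallest eigenvalue of $A_{ij}$ on every edge of $\mathcal G$. If $K-W$ has a negative eigenvalue, then there are inertias $J_i=m_iI_3$ for which the desired equilibrium is unstable under the constant delays $h_{ij}\equiv\bar h_{ij}$.*

*Proof.* Linearize at the desired equilibrium and restrict to the invariant subspace $\xi_i=x_iu$. This gives
$$m_i\ddot x_i+k_i\dot x_i+d_ix_i-\sum_j\ell_{ij}x_j(t-\bar h_{ij})=0,\qquad d_i=u^\top\mathbf E(A_{i0})u+\sum_j\ell_{ij}.$$
Since $W$ has nonnegative entries, there is a vector $v$ with positive entries and $v^\top(K-W)v<0$. Set
$$\mu_i=d_i+\sum_j\ell_{ij}v_j/v_i,\qquad M=\operatorname{diag}(\mu_i),\qquad D=\operatorname{diag}(d_i).$$
The irreducible nonnegative matrix $M^{-1}(D+[\ell_{ij}])$ has the positive eigenvector $v$, with eigenvalue $1$. By the Perron–Frobenius theorem, this eigenvalue is simple. Let $\hat v_i=\pm v_i$, with signs given by the bipartition. Then $\hat v$ spans the kernel of the symmetric matrix $D-[\ell_{ij}]-M$.

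Take $m_i=\mu_i/\varepsilon^2$. For solutions proportional to $e^{\varepsilon zt}$, the characteristic matrix is
$$z^2M+\varepsilon zK+D-\big[\ell_{ij}e^{-\varepsilon z\bar h_{ij}}\big].$$
At $\varepsilon=0$ its determinant has the simple root $z=\mathrm i$, which continues to a root $z(\varepsilon)$. Differentiating the eigenvector equation and multiplying by $\hat v^\top$ gives
$$z'(0)=-\frac{\hat v^\top(K+[\ell_{ij}\bar h_{ij}])\hat v}{2\hat v^\top M\hat v}=-\frac{v^\top(K-W)v}{2v^\top Mv}>0.$$
So, for small $\varepsilon>0$, there is a characteristic root with positive real part. The principle of linearized instability [18, Ch. VII] completes the proof. $\square$

Thus, for these networks under Assumption 2, almost global stability for all inertias persists up to the threshold beyond which even local stability fails for some inertias.

### E. A Time-Varying Desired Attitude

Suppose $\dot R_0=R_0\omega_0^\times$, where the $C^1$ function $\omega_0$ is known to all bodies on a common clock. The attitude $R_0$ is still known only to the informed ones. Let $\dot\Theta=\Theta\omega_0^\times$ with $\Theta(0)=I_3$, and put
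$$Q_i=R_i\Theta^\top,\qquad\nu_i=\Theta(\omega_i-\omega_0).$$
The bodies transmit $Q_i$. Let $\hat\tau_i$ be the expression (3) with $(R,\omega)$ replaced by $(Q,\nu)$.

**Corollary 1.** *Under the hypotheses of Theorem 1, the torque*
$$\tau_i=\omega_i\times J_i\omega_i+J_i\big(\dot\omega_0-\omega_0\times\omega_i+\Theta^\top\hat\tau_i\big)$$
*makes the motion $R_i=R_0(t)$, $\omega_i=\omega_0(t)$ almost globally asymptotically stable in the variables $(Q,\nu)$.*

*Proof.* Differentiation gives $\dot Q_0=0$, $\dot Q_i=Q_i\nu_i^\times$ and $\dot\nu_i=\hat\tau_i$. This is the closed loop (4) with unit inertias, so Theorem 1 applies. $\square$

## V. Example

Consider the seven-body tree simulated in [2]. Its gain matrices are diagonal, with distinct entries and the smallest entry first, so both theorems apply. All damping gains equal $1.5$. After absorbing the scalar gain $2$, one finds:

| Edge | $\{1,3\}$ | $\{3,5\}$ | $\{4,5\}$ | $\{3,6\}$ | $\{6,7\}$ | $\{2,7\}$ |
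|---|---|---|---|---|---|---|
| $\ell_{ij}$ | 18 | 17 | 17 | 15 | 17 | 14 |

Let $\lambda$ be the largest eigenvalue of $[\ell_{ij}]$. Eliminating vertices from the leaves toward vertex $3$ shows that $\lambda^2$ is the largest root of
$$\frac{324}{x}+\frac{289}{x-289}+\frac{225(x-196)}{x(x-485)}=1.$$
This gives $\lambda\approx32.55$. For a common delay bound $\bar h$, condition (5) becomes
$$\bar h<1.5/\lambda\approx0.046\ \text{s}.$$
Below this value, the network synchronizes almost globally for all inertias and all delays satisfying Assumption 1. Above it, some choice of inertias makes the desired equilibrium unstable. Particular inertias may tolerate longer delays.

## VI. Conclusion

The controller of [2] remains almost globally asymptotically stable under the smooth, order-preserving delays of Assumption 1, provided the damping satisfies (5). This holds on trees with the original gain matrices, and on every connected undirected graph with suitable gains. On trees with aligned gain matrices, (5) gives the exact inertia-independent threshold.

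We have not decided the boundary case, in which $K-W$ is positive semidefinite and singular. Delays that reorder messages, potentials with degenerate critical points, and references whose angular velocity is known only to the informed bodies are also not covered.
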